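# Fixed Structure Automata in an Environment of Dependent Teachers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Koditschek and Narendra showed that a two-state automaton with $n$ independent teachers becomes more expedient whenever the number of penalties required for a switch is raised. We extend this ordering to dependent teachers, assuming that every joint response has positive probability and that each teacher favors the correct action whatever the others say. The ordering holds for every $n$ if, under at least one action, a relative Dobrushin coefficient of the responses is at most $1/3$. Interactions of either sign and of any order are allowed. For positively dependent teachers, the same bound on the ordinary Dobrushin coefficient, taken uniformly over teacher characteristics, also suffices. Both constants are best possible for every $n\ge3$. For dependence patterns that preserve the ordering, we also determine exactly when an extra teacher is certain to help.**

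## I. Introduction

In Tsetlin's model of learning [1], a finite automaton chooses between actions on the basis of random rewards and penalties. Koditschek and Narendra [2] replaced the single source of penalties by $n$ teachers, and studied the strategies that switch actions when more than $q$ teachers object. Their central result [2, Prop. 3] is that expedience increases with $q$, provided that the teachers agree on the better action. Nothing else about their characteristics need be known.

That theorem assumes independent responses. Teachers, however, consult one another, and advisers draw on the same sources. Two penalties from close colleagues may therefore say less than one penalty from an outsider. The intermediate thresholds are of particular interest here, since an automaton that waits for unanimity is usually very slow.

The independent case is now well understood. It appears in reliability theory as the hazard rate ordering of consecutive order statistics [3], and it also follows from Efron's monotonicity theorem [4]; see also [5]. The underlying fact is the *normalized matching property*: the set of objecting teachers, conditioned on its size, increases stochastically with that size.

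For dependent responses this property is known in several structured classes. These include product laws reweighted by a function of the size [6, Lemma 23], strongly Rayleigh laws [7], and competing urn models [8]. Harper's theorem [9] treats independent products of laws with log-concave size distributions. Saumard and Wellner [10] give conditions for Efron's property for dependent pairs of real variables. On the other hand, even strong forms of negative association do not imply normalized matching [6], [7]. We know of no earlier sharp bound, uniform in the number of binary responses, under which arbitrary interactions are tolerated.

After formulating the problem in Section II, we take up three questions. How much dependence can the ordering withstand? Must the allowance shrink as teachers are added, or as their characteristics become extreme? Does a new teacher still help when it is influenced by the old ones?

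With dependence measured as in Section IV, the allowance is exactly $1/3$ for every $n\ge3$, uniformly in the characteristics. The benefit of a new teacher is more fragile. It is guaranteed only if the newcomer's response depends on the old responses through their number of penalties alone.

## II. The Problem

Let $V=\{1,\dots,n\}$ be the set of teachers. We identify a response with the set $A\subseteq V$ of teachers who issue a penalty, and write $A+i$ and $A-i$ for the addition and removal of a teacher. The response has law $P$ under the incorrect action $\alpha$ and law $\bar P$ under the correct action $\bar\alpha$. Throughout, both laws are strictly positive, and responses at different times are independent given the actions.

For $0\le q<n$, strategy $\mathscr S_{nq}$ switches actions exactly when $|A|>q$. If $\pi$ and $\bar\pi$ are the stationary probabilities of $\alpha$ and $\bar\alpha$, the odds of the correct action are

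$$R_{nq}\triangleq\frac{\bar\pi}{\pi}=\frac{P(|A|>q)}{\bar P(|A|>q)}.\tag{1}$$

One strategy is *more expedient* than another if its odds are larger.

We say that the teachers *agree* if each of them, given any responses of the others, is more likely to penalize $\alpha$ than $\bar\alpha$. Equivalently,

$$L(A)\triangleq P(A)/\bar P(A)\quad\text{is strictly increasing under inclusion.}\tag{2}$$

For independent teachers with penalty probabilities $c_i,\bar c_i\in(0,1)$, this is precisely the postulate $c_i>\bar c_i$ of [2].

Agreement of the marginals alone would be too weak. Suppose two teachers have the same odds ratio $J>1$ under both actions. As $c_2\to0$,

$$P(|A|=2\mid |A|\ge1)\sim \frac{Jc_2}{1+(J-1)c_1}.$$

Taking $c_1>\bar c_1$, then $c_2/\bar c_2$ slightly above one, and then $c_2$ small gives $R_{21}<R_{20}$, however close $J$ is to one.

To separate the teachers' dependence from their individual characteristics, call any positive function $w$ on the subsets of $V$ a *pattern*. For $z\in(0,\infty)^V$ define the law

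$$w^z(A)\propto w(A)z^A,\qquad z^A\triangleq\prod_{i\in A}z_i.$$

Raising $z_i$ makes teacher $i$ harsher and leaves all conditional odds ratios unchanged. Independent teachers correspond to $w\equiv1$.

An environment *has pattern $w$* if it satisfies (2) and at least one of $P,\bar P$ is of the form $w^z$. The other law is restricted only by positivity and (2). We seek the patterns for which every such environment satisfies

$$R_{n0}<R_{n1}<\dots<R_{n,n-1}.\tag{3}$$

## III. The Three-Teacher Environment

By (2), $L$ has its unique maximum at $V$, so the last inequality of (3) always holds. Three teachers are therefore needed for a failure, and this small case already exhibits the critical constant.

### A. A Reversal

Let $w(A)=J$ if $\{1,2\}\subseteq A$, and $w(A)=1$ otherwise. The first two teachers then have odds ratio $J$, and the third is independent of them. Take

$$\bar P=w^{(t,t,t)},\qquad P=w^{(at,at,2t)},\qquad a>1.$$

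Letting $t\to0$ and then $a\to1$ gives

$$R_{30}\to\frac43,\qquad R_{31}\to\frac{J+4}{J+2}.$$

For $J>4$, waiting for a second penalty can thus make the automaton less expedient. Most double penalties come from the allied pair, who here know almost nothing about the actions.

### B. The Exact Condition

For an arbitrary three-teacher pattern put

$$J_{ij}=\frac{w(\{i,j\})\,w(\emptyset)}{w(\{i\})\,w(\{j\})}.$$

After rescaling $z$, the criterion of P.1 becomes

$$(z_1+z_2)(J_{13}z_1+J_{23}z_2)\ge J_{12}z_1z_2\qquad(z_1,z_2>0),$$

together with its permutations. (P.1, C.1, etc. refer to the propositions and corollaries of the Appendix.) Dividing by $z_1z_2$ and minimizing over $z_1/z_2$ gives

$$\sqrt{J_{12}}\le\sqrt{J_{13}}+\sqrt{J_{23}}.$$

Hence (3) holds in every environment with pattern $w$ exactly when the three numbers $\sqrt{J_{ij}}$ satisfy the triangle inequalities. In the example this means $J\le4$.

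## IV. The $n$-Teacher Environment

### A. Two Measures of Dependence

For a real function $\psi$ on the subsets of a finite set $U$, let

$$\|\psi\|\triangleq\sum_{l\in U}\tanh\Big(\tfrac14\max_{A\subseteq U-l}|\psi(A+l)-\psi(A)|\Big).\tag{4}$$

A change of $d\ge0$ in log odds changes a probability by at most $\tanh(d/4)$, with equality when the log odds pass from $-d/2$ to $d/2$. Thus (4) adds up the largest possible influences of the members of $U$. Define

$$\psi_j(A)=\log\frac{w(A+j)}{w(A)}\quad(A\subseteq V-j),$$

$$\psi_{ij}(A)=\log\frac{w(A+j)}{w(A+i)}\quad(A\subseteq V-i-j),$$

and

$$\delta(w)\triangleq\max_j\|\psi_j\|,\qquad \kappa(w)\triangleq\max_{i\ne j}\|\psi_{ij}\|.$$

An empty maximum is zero. Neither quantity changes when $w$ is replaced by $w^z$, so both can be computed directly from a response law.

The coefficient $\delta$ is the largest row sum of Dobrushin's influence matrix [11], with each entry maximized over $z$. The *relative* coefficient $\kappa$ concerns two teachers who disagree, and measures how much the others influence which of the two objects. It is unchanged when $w$ is multiplied by any positive function of $|A|$. It therefore disregards dependence that treats all teachers alike, however strong.

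Since $\psi_{ij}=\psi_j-\psi_i$ on the subsets of $V-i-j$, and $\tanh$ is increasing and subadditive on $[0,\infty)$, we have

$$\kappa\le2\delta.\tag{5}$$

We call $w$ *positively dependent* if every $\psi_j$ is nondecreasing. This is the usual positive lattice condition.

For example, let $\sigma_i=1$ for a penalty and $\sigma_i=-1$ for a reward. The Ising pattern $w=\exp\sum_{i<j}K_{ij}\sigma_i\sigma_j$ has

$$\delta=\max_j\sum_{l\ne j}\tanh|K_{jl}|,\qquad \kappa=\max_{i\ne j}\sum_{l\ne i,j}\tanh|K_{jl}-K_{il}|.$$

It is positively dependent when all $K_{ij}\ge0$.

### B. Principal Results

The following theorem is proved in P.3 and P.4.

> **Theorem.** Let $P,\bar P$ be strictly positive and satisfy (2). Suppose that at least one of these laws satisfies one of the following conditions:
>
> (A) $\kappa\le1/3$;
>
> (B) it is positively dependent and $\delta\le1/3$.
>
> Then, for $0\le p,q<n$, strategy $\mathscr S_{np}$ is more expedient than $\mathscr S_{nq}$ if and only if $p>q$. For every $n\ge3$, the statement becomes false if $1/3$ is increased in either condition.

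Independent teachers have $\kappa=\delta=0$, which recovers [2, Prop. 3] for positive laws. Product laws reweighted by a function of the size also have $\kappa=0$. By (5), the bound $\delta\le1/6$ suffices for interactions of arbitrary sign and order.

As an illustration, seat $n\ge4$ teachers in a circle, with Ising couplings between neighbors only. Condition (B) permits each neighboring pair any conditional odds ratio in $(1,49/25]$, however large the circle. Such a law is neither strongly Rayleigh nor a reweighted product, and it does not split into independent groups.

The main step of the proof is P.2, where we choose the characteristics $z$ least favorable to the desired inequality. At that choice, two different couplings add each teacher to the set of objectors with the same probability. A single teacher is then the most likely addition in both, and an exchange identity for this teacher proves the inequality.

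The result can also be combined with the known classes. By C.1, the ordering holds for mutually independent committees, each of which is strongly Rayleigh, satisfies (B), or has $\delta\le1/6$.

### C. Transition from $n$ to $n+1$ Teachers

For independent teachers, $\mathscr S_{n+1,p}$ is always more expedient than $\mathscr S_{nq}$ exactly when $p>q$ [2, Prop. 4]. Call a new teacher *impartial* if its conditional penalty probability under the pattern depends only on how many of the old teachers object.

Suppose the enlarged pattern preserves the threshold ordering, as it does under (A) or (B). We show in P.5 that the comparison of [2] then survives if and only if the newcomer is impartial. In particular, it holds when an independent teacher joins a group satisfying (B) or $\delta\le1/6$. Any departure from impartiality destroys it for some characteristics.

## V. Stochastic Strategies and Memory

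### A. Stochastic Strategies

Under the hypotheses of the theorem we prove more than (3): the ratio

$$r_k\triangleq P(|A|=k)/\bar P(|A|=k)$$

is strictly increasing in $k$. This orders stochastic strategies as well (C.2). In particular, $\mathscr S_{nq}$ cannot be made more expedient by also switching, with probabilities that depend on $|A|$, when $|A|\le q$. Thus [2, Prop. 5] extends to the same dependent teachers.

### B. Memory

A Krinskiy automaton of depth $D$ has states $1,\dots,D$ for each action [12]. A reward sends it to state $D$. A penalty lowers the state by one or, from state 1, moves it to state 1 of the other action. If the penalty probability is $c$, the mean time spent on an action is

$$1+(1-c)\sum_{j=1}^Dc^{-j}=c^{-D}.$$

When $|A|>q$ is treated as the penalty, the odds are therefore $R_{nq}^D$. The theorem, including the sharpness of its constants, consequently holds for Krinskiy automata of every fixed depth.

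## VI. Conclusion

For positive response laws and teachers who agree in the sense of (2), the ordering of threshold strategies withstands a fixed amount of dependence. In terms of $\kappa$, and of $\delta$ for positive dependence, that amount is exactly $1/3$. On these scales no arrangement of interactions breaks the ordering sooner than one allied pair facing an outsider.

Conditions (A) and (B) are sufficient, but they are not necessary for an individual pattern. The exact criterion is the family of inequalities in P.1. We have not determined the best bound on $\delta$ for interactions of arbitrary sign; our results place it between $1/6$ and $1/3$.

## Appendix

For a pattern $w$ write

$$w_k(z)\triangleq\sum_{|A|=k}w(A)z^A.$$

The *level-$k$ law* is $w^z$ conditioned on $|A|=k$. We write $E_k$ for its expectation and $m_i(k)$ for the probability it gives to $i\in A$. Then

$$m_i(k)=z_i\,\partial\log w_k/\partial z_i.\tag{6}$$

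Call $w$ *monotone* if $E_k\phi$ is nondecreasing in $k$ for every $z$ and every nondecreasing function $\phi$. This is normalized matching for all the laws $w^z$. By Strassen's theorem [13], consecutive level laws of a monotone pattern can be realized by random sets $X\subset X'$.

A *minor* of $w$ is a pattern $A\mapsto w(I\cup A)$ on the subsets of $W$, where $I$ and $W$ are disjoint. Its level laws are limits of level laws of $w$, with $I$ removed. They are obtained by sending $z_l\to\infty$ on $I$ and $z_l\to0$ outside $I\cup W$. Hence minors of monotone patterns are monotone. Fixing coordinates cannot increase (4), so conditions (A) and (B) also pass to minors.

The first proposition is a reduction by standard methods. Its step ii) is the induction of Feder and Mihail [14].

**Proposition 1:** The following are equivalent.

a) The ordering (3) holds in every environment with pattern $w$.

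b) For every $z$ and $i$, $m_i(k)$ is nondecreasing in $k$.

c) The pattern $w$ is monotone.

Condition b) says that for every $i$, the minors $f(A)=w(A)$ and $g(A)=w(A+i)$ on $V-i$ satisfy

$$f_k(z)g_k(z)\ge f_{k+1}(z)g_{k-1}(z)\tag{7}$$

for all $z$ and $1\le k\le n-2$. When these conditions hold, $r_k$ is strictly increasing in every environment with pattern $w$.

*Proof:* We have $m_i(0)=0$ and $m_i(n)=1$. At the other levels $m_i(k)=z_ig_{k-1}/(f_k+z_ig_{k-1})$. This gives the equivalence of b) and (7).

i) *a) implies b):* Suppose $m_i(k+1)<m_i(k)$ at some $z$, so that $1\le k\le n-2$. By (6), a small increase in $z_i$ strictly decreases $w_{k+1}/w_k$. Increasing the other coordinates by sufficiently small amounts as well, we obtain $z'$, larger than $z$ in every coordinate, with

$$\frac{w_{k+1}(z')}{w_{k+1}(z)}<\frac{w_k(z')}{w_k(z)}.$$

The laws $P=w^{tz'}$ and $\bar P=w^{tz}$ satisfy (2). As $t\to0$, we have $R_{nq}\to w_{q+1}(z')/w_{q+1}(z)$. Hence $R_{nk}<R_{n,k-1}$ for small $t$.

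ii) *b) implies c):* We use induction on $n$. Condition b) passes to minors by the limits described above, so all proper minors are monotone. Let $\phi$ be nondecreasing. The inequality $E_{k+1}\phi\ge E_k\phi$ is immediate for $k=0$ and $k=n-1$, so let $1\le k\le n-2$.

Since $|A|$ is constant on level $k$, the covariances of $\phi$ with the indicators of $i\in A$ sum to zero on that level. One of them is nonnegative, so for some $i$,

$$a_1\triangleq E_k[\phi\mid i\in A]\ \ge\ a_0\triangleq E_k[\phi\mid i\notin A].$$

Monotonicity of the two minors on $V-i$, followed by b), gives

$$E_{k+1}\phi\ \ge\ a_0+m_i(k+1)(a_1-a_0)\ \ge\ a_0+m_i(k)(a_1-a_0)=E_k\phi.$$

iii) *c) implies a):* If $\bar P=w^z$, then $r_k=E_kL$. By (2), the function $L(A)-\varepsilon|A|$ is nondecreasing for some $\varepsilon>0$, so $r_{k+1}\ge r_k+\varepsilon$. If instead $P=w^z$, apply the same argument to $-1/r_k=E_k(-1/L)$. In both cases $r_k$ is strictly increasing.

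Now $R_{nq}$ is a weighted mean of $r_{q+1},\dots,r_n$, so it exceeds $r_q$. Also $R_{n,q-1}$ is a mean, with positive weights, of $r_q$ and $R_{nq}$. Hence $R_{n,q-1}<R_{nq}$. ∎

The next proposition is the main estimate. The general device of choosing the parameters extremally is classical for independent trials; see Hoeffding [15].

**Proposition 2:** Let $f,g$ be monotone patterns on a set $U$ of size $N$. Suppose that for every $j\in U$ the function

$$\chi_j(A)=\log\frac{f(A+j)}{g(A)},\qquad A\subseteq U-j,$$

satisfies $\|\chi_j\|\le1/3$. Then $f_kg_k\ge f_{k+1}g_{k-1}$ for all $z$ and $1\le k\le N-1$.

*Proof:* Take a counterexample with $N$ least. For the offending $k$ put

$$\Lambda(z)=\frac{f_k(z)g_k(z)}{f_{k+1}(z)g_{k-1}(z)},\qquad\lambda=\inf_z\Lambda(z)<1.$$

i) *The infimum is attained:* Choose a sequence of vectors $z$ along which $\Lambda(z)<1$ and $\Lambda(z)\to\lambda$. After passing to a subsequence and relabeling, $z_1\ge\dots\ge z_N$. Since $\Lambda$ is homogeneous of degree zero, we may take $z_k=1$.

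For each $h$, both $f_h(z)$ and $g_h(z)$ lie between fixed positive multiples of the largest monomial $z_1\cdots z_h$. Thus $\Lambda(z)\ge C/z_{k+1}$ for some constant $C>0$, and so $z_{k+1}>C$.

Pass to a further subsequence on which every $z_l$ has a limit $z_l^*\in[0,\infty]$. Let

$$I=\{l:z_l^*=\infty\},\qquad W=\{l:0<z_l^*<\infty\}.$$

Then $|I|\le k-1$ and $|I|+|W|\ge k+1$, so $k'=k-|I|$ satisfies $1\le k'\le|W|-1$. Let $f'(A)=f(I\cup A)$ and $g'(A)=g(I\cup A)$ for $A\subseteq W$.

The quotient $z^A/z^I$ tends to zero unless $I\subseteq A\subseteq I\cup W$. Hence, for $h=k-1,k,k+1$,

$$f_h(z)/z^I\to f'_{h-|I|}(z^*)>0,$$

and likewise for $g$. It follows that

$$\lambda=\frac{f'_{k'}(z^*)\,g'_{k'}(z^*)}{f'_{k'+1}(z^*)\,g'_{k'-1}(z^*)}.$$

The minors $f',g'$ satisfy the hypotheses of the proposition and violate its conclusion. Minimality of $N$ forces $W=U$, so the infimum is attained at the interior point $z^*$.

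Multiply $f(A)$ and $g(A)$ by $(z^*)^A$. This preserves monotonicity and changes each $\chi_j$ only by a constant. We may therefore assume $z^*=(1,\dots,1)$, and we evaluate everything below at this point.

ii) *Two couplings with equal increments:* By monotonicity, choose random sets $X\subset X'$ with the level-$k$ and level-$(k+1)$ laws of $f$. Choose $Y\subset Y'$ with the level-$(k-1)$ and level-$k$ laws of $g$. Each inclusion adds exactly one element.

The partial derivatives of $\log\Lambda$ vanish at the minimum. By (6), for every $l$,

$$\Pr\{l\in X'\}-\Pr\{l\in X\}=\Pr\{l\in Y'\}-\Pr\{l\in Y\}\triangleq\Delta_l.$$

Thus $\Delta_l$ is the probability that the added element is $l$, in either coupling. Fix $j$ for which $\Delta_j$ is largest.

iii) *Two test functions:* Let $b=\frac12(\max\chi_j+\min\chi_j)$, and put

$$u(A)=\frac1{1+e^{\,b-\chi_j(A)}},\qquad A\subseteq U-j.$$

Let $y_l$ be the term of $\|\chi_j\|$ indexed by $l$. Then $|u(A+l)-u(A)|\le y_l$ and $\sum_{l\ne j}y_l\le1/3$. Changing one coordinate at a time gives $\max u-\min u\le1/3$. The choice of $b$ gives $\max u+\min u=1$. Therefore

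$$1/3\le u\le2/3.$$

On the subsets of $U$ define

$$F(A)=\begin{cases}1-u(A-j),&j\in A\\0,&j\notin A,\end{cases}\qquad G(A)=\begin{cases}0,&j\in A\\u(A),&j\notin A.\end{cases}$$

Adding $j$ to a set raises $F$ by at least $1/3$ and lowers $G$ by at least $1/3$. Adding $l\ne j$ changes either function by at most $y_l$. Consequently both $EF(X')-EF(X)$ and $EG(Y)-EG(Y')$ are at least

$$\frac{\Delta_j}3-\sum_{l\ne j}y_l\Delta_l\ \ge\ \Delta_j\Big(\frac13-\sum_{l\ne j}y_l\Big)\ \ge\ 0.\tag{8}$$

iv) *The exchange identity:* The definition of $u$ gives

$$f(A+j)\,(1-u(A))=e^b\,g(A)\,u(A),\qquad A\subseteq U-j.$$

Summing over the sets of size $k-1$, and then over those of size $k$, we obtain

$$f_k\,EF(X)=e^bg_{k-1}\,EG(Y),\qquad f_{k+1}\,EF(X')=e^bg_k\,EG(Y').$$

All four expectations are positive because $1\le k\le N-1$. By (8),

$$\lambda=\frac{f_kg_k}{f_{k+1}g_{k-1}}=\frac{EF(X')}{EF(X)}\cdot\frac{EG(Y)}{EG(Y')}\ge1.$$

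This contradicts $\lambda<1$. ∎

**Proposition 3:** A pattern satisfying (A) or (B) is monotone. Hence, in every environment with that pattern, $r_k$ is strictly increasing and (3) holds.

*Proof:* We use induction on $n$ and verify (7), which is vacuous for $n\le2$. Fix $i$, and let $f,g$ be the minors in P.1. They satisfy the same condition as $w$, so they are monotone.

i) *Condition (A):* For $j\ne i$, the function $\chi_j$ of P.2 is exactly $\psi_{ij}$. Hence P.2 gives (7).

ii) *Condition (B):* Apply P.2 to the pair $(f,f)$. Now $\chi_j$ is a restriction of $\psi_j$, so $\|\chi_j\|\le\delta\le1/3$. We conclude that $f_k^2\ge f_{k+1}f_{k-1}$.

The function $g(A)/f(A)=e^{\psi_i(A)}$ is nondecreasing, and its mean under the level-$k$ law of $f$ is $g_k/f_k$. Monotonicity of $f$ gives $g_k/f_k\ge g_{k-1}/f_{k-1}$. The product of these two inequalities is (7).

In either case P.1 completes the proof. ∎

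**Proposition 4:** Let $n\ge3$, $1\le k\le n-2$, and $1/3<d<1$. There is an environment satisfying (2) in which both laws are positively dependent with $\kappa=\delta=d$, and in which $R_{nk}<R_{n,k-1}$.

*Proof:* Put $J=((1+d)/(1-d))^2>4$. Let $w(A)=J$ if $\{1,2\}\subseteq A$, and $w(A)=1$ otherwise. This pattern is positively dependent, and

$$\kappa=\delta=\tanh(\tfrac14\log J)=d.$$

Set $z_1=z_2=z_3=1$. Send $k-1$ of the remaining coordinates to infinity and the others to zero. Then

$$m_3(k)\to\frac13,\qquad m_3(k+1)\to\frac2{J+2}<\frac13.$$

Thus $m_3(k+1)<m_3(k)$ for some finite positive $z$. Step i) of P.1 supplies the required environment, with both laws of the form $w^z$. ∎

**Proposition 5:** Let $w$ be a monotone pattern on $V\cup\{*\}$. For $A\subseteq V$ put $f(A)=w(A)$ and $g(A)=w(A+*)$, and let $\mathscr S_{nq}$ ignore teacher $*$.

a) If $g(A)/f(A)$ depends only on $|A|$, then $R_{n+1,p}>R_{nq}$ for all $0\le q<p\le n$, in every environment with pattern $w$.

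b) Otherwise, $R_{n+1,k}<R_{n,k-1}$ for some $k$ and some such environment.

c) For $0\le p\le q<n$ there is always such an environment with $R_{n+1,p}<R_{nq}$.

*Proof:* a) Let the cell $(h,\beta)$ be the event that $h$ old teachers object and the newcomer responds with $\beta\in\{0,1\}$, where 1 denotes a penalty. Let $r(h,\beta)$ be the ratio of its probabilities under $P$ and $\bar P$.

Under $w^z$, the old responses in this cell have the level-$h$ law of $f$, for either value of $\beta$. As a minor of $w$, the pattern $f$ is monotone. The argument of step iii) of P.1 therefore shows that $r(h,\beta)$ is strictly increasing in $h$. It is strictly increasing in $\beta$ because $L(A+*)>L(A)$.

The switching event of $\mathscr S_{nq}$ consists of that of $\mathscr S_{n+1,q+1}$ and the additional cell $(q+1,0)$. This cell has a smaller ratio than every other cell in the event. Hence $R_{n+1,q+1}>R_{nq}$. Finally, P.1 applied to $w$ gives $R_{n+1,p}\ge R_{n+1,q+1}$.

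b) Suppose $g/f$ is not constant on level $k$, so that $1\le k\le n-1$. Then $H(z)=g_k(z)/f_k(z)$ is nonconstant and homogeneous of degree zero. Choose $z,z'$ with $H(z')<H(z)$, and rescale $z'$ to exceed $z$ in every coordinate. Choose $s>1$ with $sH(z')<H(z)$.

The laws $P=w^{(tz',s)}$ and $\bar P=w^{(tz,1)}$ satisfy (2). As $t\to0$,

$$\frac{R_{n+1,k}}{R_{n,k-1}}\to\frac{sH(z')}{1+sH(z')}\cdot\frac{1+H(z)}{H(z)}<1.$$

c) Take $P=w^{(3t,\dots,3t,2t)}$ and $\bar P=w^{(t,\dots,t)}$, and let $t\to0$. Then $R_{nq}\to3^{q+1}$. Meanwhile $R_{n+1,p}$ tends to a mean, with positive weights, of $3^{p+1}$ and $2\cdot3^p$. This is less than $3^{q+1}$. ∎

A pattern is *strongly Rayleigh* if $\sum_Aw(A)z^A$ has no zero with all $\operatorname{Im}z_i>0$.

**Corollary 1:** Let $w$ be a product of patterns on disjoint committees. Suppose each factor is strongly Rayleigh, satisfies (B), or has $\delta\le1/6$. Then $w$ is monotone.

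*Proof:* Harper's theorem [9], in the form recalled after [6, Lemma 23], states that a product of laws having normalized matching and log-concave size distributions again has both properties. Strongly Rayleigh factors have both properties for every $z$ [7]. Each remaining factor is monotone by P.3 and (5). Its size distribution is log-concave by P.2, with $f$ and $g$ both equal to that factor. ∎

**Corollary 2:** Consider an environment with a monotone pattern. Let two strategies switch on $k$ penalties with probabilities $s_k$ and $s'_k$, neither sequence being identically zero. If $s'_ks_h\ge s'_hs_k$ whenever $k>h$, then the second strategy is at least as expedient as the first.

*Proof:* Put $a_k=\bar P(|A|=k)$. The odds of the first strategy are $\sum s_ka_kr_k/\sum s_ka_k$, and similarly for the second. The second odds minus the first have the sign of

$$\sum_{k>h}a_ka_h(r_k-r_h)(s'_ks_h-s'_hs_k),$$

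which is nonnegative by P.1. ∎
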